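# When Is There a Prior? Conditioning in Finite-State Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Halpern model belief change as the conditioning of a prior plausibility measure on the runs of a system. We ask when a suitable prior exists. Given a finite-state system and a formula about knowledge, conditional belief and time (including *until*), can the runs of that system be given priors that make the formula true? Throughout, agents are synchronous, have perfect recall, and know their own priors.

For one agent, or for several who share all observations apart from initial private information, we prove that the problem is decidable for qualitative plausibility measures, ε-semantics, rankings, possibility measures, ordinal rankings and κ-rankings. For preference orderings it is $\Sigma^1_1$-hard, even for one agent in a fixed system with two states. The cause is that runs cannot be duplicated: adding one hidden bit restores decidability. The same analysis shows that validity over all systems in which each agent conditions her own preference ordering is decidable.

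When two agents observe privately, the existence of priors is undecidable for all these semantics. Even then, the least committed priors satisfying finitely many temporal defaults yield beliefs that finite automata can compute, and the resulting system can be model checked.

## 1 Introduction

Anyone who builds a monitoring agent has requirements on what it should believe. If a valve sticks, the agent should eventually believe that it has stuck. After a single odd reading, it should still believe that the plant is working. Such requirements concern an unbounded sequence of observations, and it is rarely obvious that a reasonable method of belief change can meet them all.

Friedman and Halpern [FH97] give an account of what a reasonable method is. An agent has a *prior* plausibility measure on runs, which she conditions on her observations. This framework covers the usual semantics for defaults, as well as belief revision and update [FH99], but it leaves the choice of prior to the application. Following Diaconis and Zabell [DZ82], they also show that coherent belief change can be imitated by conditioning, as far as temporally linear formulas can tell. The imitation, however, takes place in a larger system, where agents keep learning something about which copy of a run they are in. A designer has no such freedom, since the plant and its sensors are given.

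We study the question that remains, which we call the *prior problem*: does a given finite-state system have priors under which a given formula holds? There is no evident way to search for them. A prior compares sets of runs, of which there may be uncountably many. One temporal formula constrains it at infinitely many information states, and with nested conditionals the sets being compared depend on the prior itself.

The standard semantics agree on what follows from a finite set of defaults [FH01], so one might expect them to behave alike here. They do not. We assume synchrony, perfect recall, and priors that are independent of the run, and we prove the following.

- With one agent, or with observations that are public apart from initial private information, the problem is decidable for qualitative plausibility measures, ε-semantics, rankings, possibility measures, ordinal rankings and κ-rankings. For the first five, a solvable instance has a solution in which finite automata compute the relevant beliefs.
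- For preference orderings the problem is $\Sigma^1_1$-hard in a fixed one-agent system with two states. Yet these orderings lie between two decidable classes: they generalize ordinal rankings and are generalized by qualitative measures.
- The difficulty disappears when runs can be duplicated. In particular, validity in the logic of knowledge, conditionals, *next* and *until* is decidable for any number of agents, each conditioning her own preference ordering.
- With private observations the prior problem is undecidable in every one of these classes. Model checking remains decidable for the least committed priors that satisfy finitely many temporal defaults.

Friedman and Halpern chose plausibility measures over preference orderings partly for their expressive power on infinite sets of runs. Our results give a computational reason for the same choice.

The closest earlier work concerns knowledge without plausibility. With synchrony and perfect recall, there are decision procedures for validity [HV89], model checking [MS99], and synthesis for one agent or in broadcast systems [MV98, MW05]. Our reductions follow that work, and the new step is to eliminate the quantifier over priors. For this we combine Adams's analysis of finite sets of conditionals [Ada75] with ideas used for order constraints on trees [CKL13, TZ22].

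Model checking with a given probabilistic prior is undecidable [MP15]. Other temporal logics of defaults order time points or individuals [CCCV20, AGT23], and Gaißer, Klumpp and Ribeiro [GKR26] study preference relations that are supplied as automata. None of these papers addresses the existence of a prior on a given system.

Section 2 sets up the framework, and Section 3 determines which sets of conditionals a prior can realize. Section 4 gives the decision procedure. Preference orderings are treated in Section 5 and private observations in Section 6. Section 7 concludes, and Appendix A contains the proofs.

## 2 Knowledge, Plausibility and Time

### 2.1 Priors and Conditionals

Let $R$ be a set of runs. A *test* is a pair $k=(k^+,k^-)$ of disjoint subsets of $R$. Runs in $k^+$ *verify* $k$, and runs in $k^-$ *falsify* it. We write $k^\pm=k^+\cup k^-$.

A *plausibility measure* with domain $W\subseteq R$ is a monotone map $\mathrm{Pl}$ from subsets of $W$ to a partially ordered set. We put $\bot=\mathrm{Pl}(\emptyset)$ and $\mathrm{Pl}(X)=\mathrm{Pl}(X\cap W)$. The measure *satisfies* $k$ if $\mathrm{Pl}(k^\pm)=\bot$ or $\mathrm{Pl}(k^+)>\mathrm{Pl}(k^-)$. We consider the following classes of priors.

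- **QUAL** consists of the *qualitative* measures. In these, a union of two sets of plausibility $\bot$ has plausibility $\bot$. Also, for pairwise disjoint $X,Y,Z$, if $\mathrm{Pl}(X\cup Y)>\mathrm{Pl}(Z)$ and $\mathrm{Pl}(X\cup Z)>\mathrm{Pl}(Y)$, then $\mathrm{Pl}(X)>\mathrm{Pl}(Y\cup Z)$.
- **RANK** consists of the *rankings*: values are totally ordered, and $\mathrm{Pl}(X\cup Y)=\max(\mathrm{Pl}(X),\mathrm{Pl}(Y))$.
- **POSS** consists of the *possibility measures*: runs get values in $[0,1]$, and $\mathrm{Poss}(X)$ is their supremum over $X$.
- **ORD** consists of the *ordinal rankings*: runs in $W$ get ordinals, $\kappa(X)$ is their minimum over $X$ (or $\infty$), and lower ranks are more plausible. **KAP**, the class of *κ-rankings*, uses only natural numbers.
- **PPD** consists of the sequences $(\Pr_n)$ of probability measures used in ε-semantics. A sequence satisfies $k$ if $\Pr_n(k^-\mid k^\pm)\to0$, where conditioning on a null set gives $0$. We take the measures to be finitely additive on all subsets. Those we construct have finite support, so countable additivity makes no difference.
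- **PREF** consists of the *preference orderings*, that is, strict partial orders $\prec$ on some $W\subseteq R$. An ordering satisfies $k$ if every $w\in W\cap k^\pm$ has some $u\preceq w$ in $k^+$ with no element of $k^-$ below $u$. **WF** is the subclass of well-founded orderings. For these, the condition says that all minimal elements of $W\cap k^\pm$ lie in $k^+$.

We ignore normalization, which does not affect tests. Every class includes the prior with empty domain, which satisfies all tests.

We use two facts from [FH01]. Each prior above satisfies the same tests as some qualitative measure. Moreover, if $X\to Y$ denotes the test $(X\cap Y,X\setminus Y)$, then the tests satisfied by a qualitative measure are closed under the rules REF, RW, AND, OR and CM of [KLM90].

### 2.2 Systems

A *system* has a set $R$ of runs and a truth assignment at each *point* $(r,m)\in R\times\mathbb N$. For each agent $i$ and time $m$ it has an equivalence relation $\sim_i^m$ on $R$, with ${\sim_i^{m+1}}\subseteq{\sim_i^m}$. Thus synchrony and perfect recall are built in. Each agent has one prior on $R$. In the terms of [FH97], we assume PRIOR with a prior that does not depend on the run.

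Formulas are built from primitive propositions using $\neg$, $\wedge$, the temporal operators $\bigcirc$ and $U$, and the *modal* operators $K_i$ and $\to_i$. The temporal operators, including the derived $\Diamond$ and $\Box$, have their usual meaning along a run. At $(r,m)$:

- $K_i\psi$ holds if $(r',m)\models\psi$ for all $r'\sim_i^m r$.
- $\psi\to_i\chi$ holds if agent $i$'s prior satisfies the test
$$\big(\{r'\sim_i^m r:(r',m)\models\psi\wedge\chi\},\ \{r'\sim_i^m r:(r',m)\models\psi\wedge\neg\chi\}\big).$$

Formulas of these two forms are called *$i$-formulas*. Belief $B_i\psi$ abbreviates $K_i(\mathit{true}\to_i\psi)$, which here is equivalent to $\mathit{true}\to_i\psi$.

### 2.3 The Prior Problem

A *context* $\gamma$ is a finite directed graph of states, with a set of initial states, a truth assignment at each state, and an observation function $o_i$ for each agent. Its runs are the infinite walks from initial states. We put $r\sim_i^m r'$ if $o_i(r(l))=o_i(r'(l))$ for all $l\le m$.

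A *solution* for $\varphi$ in $\gamma$ is a choice of priors under which $(r,0)\models\varphi$ for all runs $r$. The *prior problem* for a class asks, given $\gamma$ and $\varphi$, whether there is a solution in that class. A solution is *finite-state* if, for each $i$-subformula of $\varphi$, a finite automaton computes its truth value from agent $i$'s observations.

Our main decidability result uses the following condition.

> **PUB.** There are functions $o$ and $t_i$ on states such that $o_i(s)=(o(s),t_i(s))$ for all $i$, and no transition changes any $t_i$.

Every one-agent context satisfies PUB. So do contexts in which agents with private types communicate by broadcast.

**Example 2.1.** A component works at time $0$ and may fail once, at any later time. The agent observes nothing. Three states suffice: working, just failed, and broken. Let $r_m$ be the run with a failure at time $m\geq 1$, and let $r_\infty$ be the run with none. Consider
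$$\neg B\,\mathit{false}\ \wedge\ B\Diamond\mathit{fails}\ \wedge\ \Box B\neg\mathit{fails}.$$
The agent expects a failure, but always believes that it is not happening now. Setting $\mathrm{Poss}(r_m)=m/(m+1)$ and $\mathrm{Poss}(r_\infty)=0$ gives a solution. There is none in ORD, since a run of least rank would contradict one of the beliefs.

## 3 Realizing a Set of Conditionals

We first set the language aside. Let $\Delta$ and $\Gamma$ be countable sets of tests. A prior *realizes* $(\Delta,\Gamma)$ if it satisfies every test in $\Delta$ and none in $\Gamma$. A preference ordering *with copies* is an ordering on a set $W$ together with a map $\rho:W\to R$. Tests are evaluated by pulling them back along $\rho$.

For a set $F$ of tests, let $F^+=\bigcup_{k\in F}k^+$ and $F^-=\bigcup_{k\in F}k^-$. Following Adams [Ada75], we say that $F$ *yields* $j$ if
$$j^-\subseteq F^-\qquad\text{and}\qquad F^+\subseteq j^+\cup F^-.$$

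**Theorem 3.1.** *Let $\Delta$ and $\Gamma$ be countable sets of tests.*

*(a) $(\Delta,\Gamma)$ is realizable in QUAL iff it is realizable in PPD iff no finite subset of $\Delta$ yields a test in $\Gamma$.*

*(b) It is realizable in WF with copies iff no subset of $\Delta$ yields a test in $\Gamma$.*

*(c) It is realizable in PREF with copies iff $(\Delta,\{j\})$ is realizable in POSS for each $j\in\Gamma$.*

*(d) It is realizable in RANK iff $(\Delta_0,\Gamma_0)$ is realizable in ORD for all finite $\Delta_0\subseteq\Delta$ and $\Gamma_0\subseteq\Gamma$.*

*In (b) and (c), countably many copies of each run suffice.*

*Proof.* See Appendix A.1. ∎

In Example 2.1, the required beliefs together yield the test $(\emptyset,R)$ of $B\,\mathit{false}$, but no finite set of them does.

For finite sets of tests, this theorem amounts to familiar results [Ada75, GP91, LM92]. First-order conditional logic also exhibits the agreement of QUAL with PPD, and the divergence of the other semantics on infinite families [FHK00]. What we need is the form of the conditions. Yielding mentions only runs and sets of tests, and the remaining cases reduce to ORD and POSS.

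## 4 Deciding the Prior Problem

### 4.1 Eliminating the Prior

We use monadic second-order logic (MSO) on the tree $D^*$, where $D$ is finite or $\mathbb N$. We regard $\mathbb N^*$ as part of the binary tree via $n_1\cdots n_l\mapsto1^{n_1}0\cdots1^{n_l}0$. Finiteness of a set of nodes is expressible. We rely on two results about finitely branching trees.

> **Rabin's theorem** [Rab69, Tho97]. MSO formulas translate effectively into tree automata, and their satisfiability is decidable. For a satisfiable formula one can compute regular sets of words that satisfy it. In particular, a set of nodes definable without parameters is effectively regular.

> **Bounding** ([BT12]; see [CKL13, Theorem 3]). Let WMSO+B be the logic with quantifiers over nodes and finite sets, and a quantifier saying that the finite sets with a given property have bounded size. Satisfiability over labeled trees is decidable for conjunctions of an MSO formula and a WMSO+B formula.

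By an *automaton* we mean a finite directed graph $Q$ with initial and accepting states. A *diagram* is a set of *vertices* $(x,q)$, where $x$ is a node other than the root and $q\in Q$. A *path* is a sequence $(x_0,q_0),(x_1,q_1),\ldots$ of its vertices such that:

- $x_0$ is a child of the root, and $x_{m+1}$ is a child of $x_m$;
- $q_0q_1\cdots$ is a walk from an initial state that visits accepting states infinitely often.

A *local test* $k$ is given by disjoint sets $a_k,b_k$ of vertices at a single node. Paths through $a_k$ verify it, and paths through $b_k$ falsify it. There are boundedly many local tests at each node. Hence diagrams, paths, and sets of local tests can all be coded by tuples of sets of nodes.

**Theorem 4.1.** *Consider any of QUAL, PPD, RANK, POSS, ORD, PREF with copies, and WF with copies. From an automaton one can compute an MSO formula that holds of a diagram and sets $\Delta,\Gamma$ of local tests exactly when some prior of that kind on the paths realizes $(\Delta,\Gamma)$. For KAP and finite $D$, the same holds with a formula $\exists\bar X(\theta\wedge\theta')$, where $\theta$ is in MSO and $\theta'$ is in WMSO+B.*

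*Proof.* See Appendix A.2. ∎

The idea for the ranked classes is to record only comparisons between vertices at equal or adjacent nodes. A prior can be rebuilt from these, because paths can be spliced and each subtree meets the rest of the tree at one node. Possibility measures need the most care, since their suprema may not be attained.

### 4.2 The Decision Procedure

**Theorem 4.2.** *For contexts satisfying PUB, the prior problem is decidable for QUAL, PPD, RANK, POSS, ORD and KAP. It is also decidable whether every solution for one formula is a solution for another. For the first five classes, a solvable instance has a finite-state solution whose automata can be computed. All of this remains true if the agents must share one prior.*

*Proof.* See Appendix A.2. ∎

The second assertion allows verification when the prior is only partly known. One formula states the assumptions about the agents' beliefs, and the other states the property to be checked.

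## 5 Preference Orderings

### 5.1 A System with Two States

Let $\gamma_2$ have states $0$ and $1$, both initial, with all four transitions. The proposition $p$ holds in state $1$ only. There is one agent, who observes nothing.

**Theorem 5.1.** *In the fixed context $\gamma_2$, the prior problem is $\Sigma^1_1$-hard for PREF and for WF. The same holds for every subclass of PREF that contains all orderings whose chains have at most three elements.*

*Proof.* See Appendix A.3. ∎

The reason is that a partial order can count. Suppose that we have runs $\mathsf t_x,\mathsf u_x,\mathsf b_x$ for each time $x$. Conditionals can require three things:

- each $\mathsf t_x$ with $x\in X$ lies above some $\mathsf u_y$ with $y\in Y$;
- each $\mathsf u_y$ lies above some $\mathsf b_z$;
- $\mathsf t_x$ lies above no $\mathsf b_z$ with $z\ne x$.

By transitivity, two different runs $\mathsf t_x$ cannot share a $\mathsf u_y$. Hence $|X|\le|Y|$. Transitivity plays a related role in undecidability proofs for two-variable logic [Kie11].

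The finite-state property also fails. The proof gives a formula that is solvable in WF, although in no PREF solution are the truth values of its conditionals computable.

### 5.2 Copies of Runs

The counting argument breaks down if $\mathsf u_y$ has two copies that the language cannot distinguish. Copies are already known to matter in representation theorems for preferential reasoning [KLM90, Fre93]. Here they determine decidability.

Let $\hat\gamma$ be $\gamma$ with an extra bit that changes arbitrarily and affects neither propositions nor observations.

**Theorem 5.2.** *For contexts $\hat\gamma$ where $\gamma$ satisfies PUB, the prior problem is decidable for PREF and for WF.*

*Proof.* See Appendix A.3. ∎

Copies are also available when we ask whether a formula holds in some system. In that case PUB is unnecessary.

**Theorem 5.3.** *For any number of agents, validity is decidable over all systems, in the sense of Section 2.2, in which each agent has her own prior in PREF. The same holds for WF.*

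*Proof.* See Appendix A.3. ∎

So for preference orderings, reasoning about all systems is decidable, while reasoning about one two-state system is not even arithmetical.

## 6 Private Observations

Some restriction like PUB is needed in Theorem 4.2. Beliefs can serve as the outputs of separately informed processes, as in distributed synthesis [PR90].

**Proposition 6.1.** *For two agents in arbitrary contexts, the prior problem is undecidable for each class of Section 2.1.*

*Proof.* See Appendix A.4. ∎

There is nevertheless a useful way to choose priors in any context. Give agent $i$ finitely many *defaults* $\alpha\to_i\beta$, where $\alpha$ and $\beta$ may contain temporal operators but no modal ones. Let $\Delta_i$ consist of the tests of these defaults at all points.

Call a test *regular* if its two sets of runs are ω-regular. A qualitative prior for $i$ is *skeptical* if it satisfies exactly those regular tests that hold in all qualitative priors satisfying $\Delta_i$. Such a prior is committed to the defaults and their consequences, and to no other regular test.

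**Theorem 6.2.** *Given any context and finite sets of defaults, skeptical priors exist, and all choices of them give formulas the same truth values. For each $i$-formula, a finite automaton computes its truth value from agent $i$'s observations. It is decidable whether a given formula holds at time $0$ in all runs.*

*Proof.* See Appendix A.4. ∎

## 7 Conclusion

For a finite-state system with one observer or with public observations, an algorithm can determine whether conditioning can meet a temporal specification. Of the semantics for conditionals reviewed in [FH97, Section 2.3], preference orderings are the only exception, and the exception vanishes when runs have copies.

We have not determined the exact complexity of the decidable problems, nor shown that KAP always has finite-state solutions. We have also left aside priors that depend on the run, as well as systems without synchrony or perfect recall.

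## A Proofs

### A.1 Proofs for Section 3

The first lemma is a transfinite form of the tolerance procedure [Ada75, GP91].

**Lemma A.1.** *Suppose that no subset of the countable set $F_0$ yields $j$. Then there is a countable well-ordered list of runs, finite if $F_0$ is finite, with the following properties. It meets $j^\pm$, and its first run in $j^\pm$ falsifies $j$. For $k\in F_0$, its first run in $k^\pm$, if any, verifies $k$.*

*Proof.* At stage $\alpha$, let $F_\alpha$ consist of the tests in $F_0$ that no earlier run verifies. If some run lies in $j^-\setminus F_\alpha^-$, list it and stop. Otherwise $j^-\subseteq F_\alpha^-$. Since $F_\alpha$ does not yield $j$, there is a run in $F_\alpha^+\setminus(j^+\cup F_\alpha^-)$, and we list that run.

In the second case the run is outside $j^\pm$ and $F_{\alpha+1}\subsetneq F_\alpha$. So the process stops, at a finite stage if $F_0$ is finite and at a countable stage in general. When the first run in $k^\pm$ is listed, $k$ is still in $F_\alpha$, so that run does not falsify $k$. ∎

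The second lemma builds a system of spheres in the sense of Lewis [Lew73].

**Lemma A.2.** *Let $\mathcal E$ be a family of subsets of $R$ with a largest member $E$. Suppose that:*

*(i) if $k\in\Delta$ and $X\in\mathcal E$ meets $k^-$, then some $Y\subseteq X$ in $\mathcal E$ meets $k^+$ and misses $k^-$;*

*(ii) if $j\in\Gamma$, then $E$ meets $j^-$, and so does every member of $\mathcal E$ that meets $j^+$.*

*Then $(\Delta,\Gamma)$ is realizable in POSS.*

*Proof.* Adding finite unions and $\emptyset$ to $\mathcal E$ preserves (i) and (ii). Start with the chain $\{\emptyset,E\}$, and treat in turn each $k\in\Delta$ such that $E$ meets $k^-$. In the finite chain built so far, let $X$ be the largest member missing $k^-$, and let $X'$ be the least member meeting it. Take $Y\subseteq X'$ from (i) and insert $X\cup Y$, which lies between $X$ and $X'$.

Enumerate the resulting chain as $X_1,X_2,\ldots$, and put $\mathrm{Poss}(r)=\sum\{2^{-n}:r\in X_n\}$. Finitely many members of a chain that all meet a set $Z$ have a common point in $Z$. Hence
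$$\mathrm{Poss}(Z)=\sum\{2^{-n}:X_n\cap Z\ne\emptyset\}.$$

If $k$ was treated, some $X_n$ meets $k^+$ and misses $k^-$. Every member meeting $k^-$ contains this $X_n$, so $\mathrm{Poss}(k^+)>\mathrm{Poss}(k^-)$. For the other $k\in\Delta$ we have $\mathrm{Poss}(k^-)=0$. For $j\in\Gamma$, condition (ii) gives $\mathrm{Poss}(j^-)\ge\mathrm{Poss}(j^+)$ and $\mathrm{Poss}(j^-)>0$. ∎

**Proof of Theorem 3.1.** If $\Gamma$ is empty, the empty prior works in every class. So assume that it is not.

(a) Suppose that a qualitative measure satisfies a finite set $F$ that yields $j$. Let $C=j^\pm\cup F^+\cup F^-$. For $k\in F$ we have $k^\pm\to R\setminus k^-$. We also have $C\setminus k^\pm\to R\setminus k^-$ by REF and RW, so OR gives $C\to R\setminus k^-$. By REF and AND, $C\to C\setminus F^-$.

Yielding gives $C\setminus F^-\subseteq j^+$. Hence $C\to j^+$ and $C\to j^\pm$ by RW, and CM gives $j^\pm\to j^+$. So the measure satisfies $j$. The condition is therefore necessary for QUAL, and hence for PPD.

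Conversely, assume the condition. Let $j_2,j_3,\ldots$ list each member of $\Gamma$ infinitely often. Apply Lemma A.1 to $j_n$ and the first $n$ tests of $\Delta$. Let $\Pr_n$ give the $l$th listed run weight proportional to $n^{-l}$. The first listed run in any set carries at least a fraction $1-1/n$ of that set's probability. So $(\Pr_n)$ realizes $(\Delta,\Gamma)$.

(b) Suppose that a well-founded ordering with copies satisfies $F$, and that $F$ yields $j$. If it fails $j$, some minimal element $w$ of $j^\pm$ lies in $j^-\subseteq F^-$. Choose $u\preceq w$ minimal in $F^+\cup F^-$. Then $u$ is minimal in each $k^\pm$ with $k\in F$ that contains it. So $u\in F^+\setminus F^-\subseteq j^+$, contradicting the minimality of $w$.

Conversely, Lemma A.1 gives, for each $j\in\Gamma$, a well-ordering that satisfies $\Delta$ and fails $j$. Take their disjoint union. It satisfies a test exactly when all its components do.

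(c) Suppose that an ordering with copies satisfies $\Delta$ and fails $j$. Then there is $w_*\in j^\pm$ such that each $u\preceq w_*$ in $j^+$ has an element of $j^-$ below it. The sets $\rho(\{u:u\preceq w\})$, for $w\preceq w_*$, satisfy the hypotheses of Lemma A.2 for $(\Delta,\{j\})$.

Conversely, given a possibility measure, take the pairs $(r,t)$ with $t$ rational and $0<t<\mathrm{Poss}(r)$. Put $(r',t')\prec(r,t)$ iff $t'>t$. This ordering satisfies the same tests as the measure:

- If $\mathrm{Poss}(k^\pm)=0$, no pair lies in $k^\pm$.
- If $\mathrm{Poss}(k^+)>\mathrm{Poss}(k^-)$, each pair in $k^\pm$ lies above some $(r',t')$ in $k^+$ with $t'>\mathrm{Poss}(k^-)$.
- Otherwise some pair lies in $k^-$, and each pair in $k^+$ lies above one in $k^-$.

Take the disjoint union of these orderings over $j\in\Gamma$.

(d) Given a ranking and finitely many tests, consider the finite algebra that their sets generate. Choose one run from each atom of plausibility above $\bot$, and rank these runs in the order of their atoms. This ordinal ranking agrees with the original on the given tests.

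Conversely, let $\kappa_n$ realize the first $n$ tests of $\Delta$ and of $\Gamma$. Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$, and put $\mathrm{Pl}(X)\le\mathrm{Pl}(Y)$ iff $\{n:\kappa_n(X)\ge\kappa_n(Y)\}\in\mathcal U$. This defines a ranking, which satisfies a test iff $\mathcal U$-almost every $\kappa_n$ does. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.1.** MSO can quantify over paths and over finite or arbitrary sets of local tests, so it can express yielding. By Theorem 3.1, only ORD, KAP and POSS remain.

Call two vertices *neighbors* if their nodes are equal or are parent and child. A relation consisting of pairs of neighbors can be coded by finitely many sets of nodes, recording each pair at its deeper node. Reachability along such a relation, in zero or more steps, is definable using finite sets.

*ORD and KAP.* We claim that $(\Delta,\Gamma)$ is realizable iff there are a set $V$ of vertices and a set of directed *steps* between neighbors in $V$, some marked *strict*, with the following properties.

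- **O1.** Each $v\in V$ lies on a path whose vertices are all reachable from $v$.
- **O2.** For $k\in\Delta$, each vertex of $V\cap b_k$ has a strict step into $a_k$.
- **O3.** For $j\in\Gamma$, the set $V$ meets $b_j$, and each vertex of $V\cap a_j$ has a step into $b_j$.
- **O4.** Some map $h$ from $V$ to the ordinals (to $\mathbb N$, for KAP) does not increase along steps and decreases along strict steps.

Given such data, rank each path inside $V$ by the supremum of $h$ along it. For KAP, omit paths on which $h$ is unbounded. By O1, the least rank of a path through $v\in V$ is $h(v)$. So O2 and O3 imply that this ranking realizes $(\Delta,\Gamma)$.

Conversely, take a realizing ranking. Let $V$ consist of the vertices on paths in its domain, and let $h(v)$ be the least rank of a path through $v$. Put a step from $u$ to a neighbor $v$ when $h(u)\ge h(v)$, strict when $h(u)>h(v)$. Then O2–O4 hold.

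For O1, fix for each $v$ a path $p_v$ through $v$ of rank $h(v)$. All vertices $w$ of $p_v$ have $h(w)\le h(v)$. To go backward from $v$, move to its predecessor on $p_v$ and repeat. To go forward, follow $p_v$ until a vertex $u$ with $h(u)<h(v)$ appears, switch to $p_u$, and continue in the same way. There are only finitely many switches. The result is therefore a path, and $h$ never increases as we move along it away from $v$.

O1–O3 are MSO conditions. For O4, write $u\gg v$ if some sequence of steps from $u$ to $v$ includes a strict one. For ordinals, O4 says that there is no infinite sequence $u_0\gg u_1\gg\cdots$, since we may then take $h$ to be height. This is an MSO condition: every nonempty set has a member with no $\gg$-successor in the set.

For $\mathbb N$, O4 says that $\gg$ is irreflexive and that, for each $u$, the finite $\gg$-chains starting at $u$ have bounded size. This is a WMSO+B condition, as in [CKL13].

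*POSS.* Again we guess $V$ and a set of steps between neighbors in $V$. For finite $G\subseteq V$, let $V_G$ consist of the vertices of $V$ from which no vertex of $G$ is reachable. Note that $V_G$ is closed under steps. We claim that realizability is equivalent to the existence of such data satisfying O3 and the following MSO conditions.

- **P1.** For each finite $G\subseteq V$, each vertex of $V_G$ lies on a path inside $V_G$.
- **P2.** For $k\in\Delta$, each vertex of $V\cap b_k$ has a step to a vertex of $a_k$ from which no vertex of $b_k$ is reachable.

Given such data, let $X_G$ be the set of paths inside $V_G$. By P1, $X_G$ meets $k^+$ iff $V_G$ meets $a_k$, and likewise for $k^-$ and $b_k$. Apply Lemma A.2 to the sets $X_G$, of which $X_\emptyset$ is the largest. Condition (i) follows from P2 by enlarging $G$ to $G\cup(V\cap b_k)$. Condition (ii) follows from O3.

Conversely, take a realizing possibility measure. Let $\lambda(v)$ be the possibility of the set of paths through $v$, and let $V=\{v:\lambda(v)>0\}$. Put a step from $u$ to a neighbor $v$ when $\lambda(u)\le\lambda(v)$. The values $\mathrm{Poss}(k^+)$ and $\mathrm{Poss}(k^-)$ are the maxima of $\lambda$ on the finite sets $a_k$ and $b_k$, so O3 and P2 hold.

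For P1, fix $G$ and call the vertices in $V\setminus V_G$ *bad*. Let $T_G$ be the finite set of prefixes of the nodes that carry vertices of $G$. Consider $v\in V_G$ at a node $x$. Each bad neighbor $u$ of $v$ has $\lambda(u)<\lambda(v)$, since otherwise there would be a step from $v$ to $u$.

Only finitely many bad vertices lie at $x$, at its parent, or at a child of $x$ in $T_G$. We can therefore choose a path $p_v$ through $v$ whose possibility is positive and exceeds $\lambda(u)$ for all these $u$. Every vertex $w$ on $p_v$ has $\lambda(w)\ge\mathrm{Poss}(p_v)$. So $p_v$ stays in $V$ and avoids these bad vertices. In particular, the predecessor of $v$ on $p_v$, if there is one, lies in $V_G$. So does the successor, if its node $y$ is in $T_G$.

If $y\notin T_G$, the subtree at $y$ contains no vertex of $G$. A sequence of steps from a vertex $w$ of that subtree to $G$ must pass through a bad vertex $u$ at $x$. This gives
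$$\lambda(w)\le\lambda(u)<\mathrm{Poss}(p_v),$$
so $w$ is not on $p_v$. Thus the entire remainder of $p_v$ lies in $V_G$.

Now go backward from $v$ by repeatedly taking the chosen predecessor. Go forward by repeatedly taking the chosen successor, until its node is outside $T_G$, and from then on follow the last path chosen. Since $T_G$ is finite, this gives a path through $v$ inside $V_G$. ∎

For the remaining proofs, let $\Psi$ be a finite set closed under subformulas. A *$\Psi$-trace* is an infinite sequence of subsets of $\Psi$ that obeys the truth conditions for $\neg,\wedge,\bigcirc$ and $U$. Each assignment of values over time to the primitive propositions and $i$-formulas in $\Psi$ extends to exactly one trace. The usual tableau [VW94], with a deterministic counter for eventualities, is an automaton with states labeled by subsets of $\Psi$. Its accepting walks correspond one-to-one to traces.

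**Proof of Theorem 4.2.** Let $\Psi$ consist of the subformulas of $\varphi$, and take the product of $\gamma$ with the tableau. Let $D$ be the range of the public observation $o$.

A *guess* $g$ assigns a set $g(x,i,t)$ of $i$-formulas in $\Psi$ to each nonroot node $x$, agent $i$, and value $t$ of $t_i$. Its diagram consists of the vertices $(x,(s,q))$ such that:

- $o(s)$ is the last letter of $x$;
- the label of $q$ agrees with $s$ on primitive propositions;
- for each $i$, the label of $q$ agrees with $g(x,i,t_i(s))$ on $i$-formulas.

The paths correspond one-to-one to the runs of $\gamma$. By PUB, each information set of agent $i$ is specified by a pair $(x,t)$.

For each $x,i,t$ and each $\psi\to_i\chi$ in $\Psi$, form a local test from the vertices at $x$ with $t_i(s)=t$ whose label contains $\psi$. Those whose label also contains $\chi$ verify it, and the others falsify it. Put this test in $\Delta_i$ if the conditional is in $g(x,i,t)$, and in $\Gamma_i$ otherwise. Call $g$ *good* if:

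1. for $K_i\psi\in\Psi$, we have $K_i\psi\in g(x,i,t)$ iff $\psi$ is in the label at $x$ of every path through $x$ with $t_i=t$;
2. each $(\Delta_i,\Gamma_i)$ is realizable in the class;
3. the first label of every path contains $\varphi$.

If $g$ is good, take priors as in (2). Induction on subformulas shows that each path's labels give the true values along its run. So the priors are a solution. Conversely, a solution gives a good guess: record the true values, and make all $i$-formulas true at pairs $(x,t)$ that do not occur.

By Theorem 4.1, goodness is expressible in MSO, or in the stated extension for KAP. The two results quoted in Section 4.1 then decide whether a good guess exists. In the MSO cases, Rabin's theorem also gives a regular good guess, which supplies the automata.

For a shared prior, replace (2) by the realizability of $(\bigcup_i\Delta_i,\bigcup_i\Gamma_i)$. To look for a solution for $\varphi$ that is not a solution for $\varphi'$, add the subformulas of $\varphi'$ to $\Psi$ and require that the first label of some path omit $\varphi'$. ∎

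### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** A nondeterministic two-counter machine has a finite set $I$ of instructions. Each instruction leads from one control state to another, and increments a counter, decrements a positive counter, or checks that a counter is zero. A computation is *recurring* if it starts in $q_0$ with both counters zero and visits $q_0$ infinitely often. Whether a machine has such a computation is $\Sigma^1_1$-hard [AH94].

Let $\Sigma=I\cup\{c_1,\bar c_1,c_2,\bar c_2\}$. We code a computation by a sequence of *blocks*
$$\iota\,(c_1\bar c_1)^{n_1}(c_2\bar c_2)^{n_2},$$
where $n_1,n_2$ are the counter values just before $\iota$ is executed.

*Special runs.* Identify the *kinds* $\Sigma\cup\{\mathit{top},\mathit{mid},\mathit{bot}\}$ with distinct positive integers. For each time $m$ and kind $k$, call $r_{m,k}=0^{m+2}(1^k0)^\omega$ a *special* run. Write $\mathsf t_m,\mathsf u_m,\mathsf b_m$ for the runs of kinds $\mathit{top},\mathit{mid},\mathit{bot}$. Define
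$$\mathit{now}=\neg p\wedge\bigcirc\neg p\wedge\bigcirc^2p,\qquad \theta_k=\bigcirc p\wedge\cdots\wedge\bigcirc^kp\wedge\bigcirc^{k+1}\neg p,\qquad\underline k=\Diamond(\neg p\wedge\theta_k).$$
Along $r_{m,k}$, the formula $\mathit{now}$ holds exactly at time $m$. The formula $\underline k$ always holds, and $\underline{k'}$ never holds for $k'\ne k$. The special runs are exactly those that satisfy, at time $0$,
$$\mathit{special}=\bigvee_k\ \big(\neg p\ U\,(\mathit{now}\wedge\bigcirc\Box(\neg p\Rightarrow\theta_k))\big).$$

In $\gamma_2$, the truth of a conditional depends only on the time. For $a\in\Sigma$, let $[a]$ be $(\mathit{now}\wedge\bigvee_{c\in\Sigma}\underline c)\to\underline a$. We read it as "the current letter is $a$". Put $\mathit{start}=\bigvee_{\iota\in I}[\iota]$ and
$$\begin{aligned}
\mathit{cur}(a)&=\bigcirc(\neg\mathit{start}\ U\,(\mathit{now}\wedge[a])),\\
\mathit{nxt}(a)&=\bigcirc(\neg\mathit{start}\ U\,(\mathit{start}\wedge\mathit{cur}(a))),\\
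\mathit{LE}(\alpha,\beta)&=\big((\underline{\mathit{top}}\wedge\alpha)\vee(\underline{\mathit{mid}}\wedge\beta)\big)\to\underline{\mathit{mid}}.
\end{aligned}$$
At the start of a block, $\mathit{cur}(a)$ holds on $r_{m,k}$ iff $m$ is a position of $a$ in that block. Likewise $\mathit{nxt}(a)$ selects the positions of $a$ in the next block, and $\mathit{now}$ selects the starting position itself.

*The formula.* Let $\varphi$ be the conjunction of the following.

1. $\neg\mathit{special}\to\mathit{false}$.
2. A temporal formula in the $[a]$ saying that exactly one letter holds at each time, and that the letters form infinitely many blocks. It also says that the first block describes the initial configuration, that control states of successive instructions match, that zero checks succeed, and that $q_0$ recurs.
3. $(\underline{\mathit{mid}}\vee\underline{\mathit{bot}})\to\underline{\mathit{bot}}$.
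4. $\Box\neg\big(((\underline{\mathit{top}}\wedge\mathit{now})\vee(\underline{\mathit{bot}}\wedge\neg\mathit{now}))\to\underline{\mathit{bot}}\big)$.
5. For each $\iota\in I$ and $e\in\{1,2\}$, the formula $\Box([\iota]\Rightarrow\mathit{LE}(\alpha,\beta)\wedge\mathit{LE}(\bar\beta,\bar\alpha))$.

In (5), $\alpha$ is $\mathit{cur}(c_e)$, with an extra disjunct $\mathit{now}$ if $\iota$ increments counter $e$. Similarly, $\beta$ is $\mathit{nxt}(c_e)$, with an extra disjunct $\mathit{now}$ if $\iota$ decrements counter $e$. The formulas $\bar\alpha,\bar\beta$ use $\bar c_e$ in place of $c_e$.

*From a solution to a computation.* Let $(W,\prec)$ be any solution in PREF. By (1), all runs in $W$ are special.

By (4), the test $(\{\mathsf b_z:z\ne x\},\{\mathsf t_x\})$ fails for each $x$. So some $w\in W$ in the union of these two sets has the following property: every $\mathsf b_z\preceq w$ with $z\ne x$ lies above $\mathsf t_x$. It follows that $\mathsf t_x\in W$ and $\mathsf t_x\preceq w$. No $\mathsf b_z$ with $z\ne x$ lies below $\mathsf t_x$, since it would then also lie above it.

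Suppose that $\mathit{LE}(\alpha,\beta)$ holds, where $\alpha$ and $\beta$ select sets $X$ and $Y$ of positions. Each $x\in X$ has some $f(x)\in Y$ with $\mathsf u_{f(x)}\prec\mathsf t_x$. By (3), some $\mathsf b_z$ lies below $\mathsf u_{f(x)}$. If $f(x)=f(x')$, transitivity gives $x=z=x'$. Hence $|X|\le|Y|$.

Barred and unbarred letters occur equally often in each block, so the two inequalities in (5) give equality. This equality says that counter $e$ is updated correctly. Together with (2), it shows that the word codes a recurring computation.

*From a computation to a solution.* Take the word of a recurring computation, and let $W$ consist of all special runs. If $a$ is the letter at time $m$, put $r_{m,a}\prec r_{m,c}$ for the other $c\in\Sigma$.

For each inequality $|X|\le|Y|$ required by (5), choose an injection $f:X\to Y$ and make $\mathsf b_x\prec\mathsf u_{f(x)}\prec\mathsf t_x$ a chain for each $x\in X$. Each position belongs to at most one such $X$ and at most one such $Y$:

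- a position of $c_e$ is a source only for its own block, and a target only for the preceding block;
- for a position of $\bar c_e$, these roles are reversed;
- an instruction position is used at most once in each role, since an instruction changes at most one counter.

Finally, put $\mathsf b_y\prec\mathsf u_y$ whenever $y$ is in the range of no $f$.

This is a partial order whose chains have at most three elements. Each $\mathsf u_y$ has some $\mathsf b_z$ below it, and $\mathsf t_x$ has no $\mathsf b_z$ below it with $z\neq x$. A well-founded ordering satisfies a test iff every falsifying run in $W$ lies above a verifying one. So (1)–(5) hold.

For the remark following the theorem, suppose that each solvable formula of this form had a solution in which the values of the $[a]$ were computable. Then having a recurring computation would be equivalent to having a computable one. The latter property is arithmetical, a contradiction. ∎

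**Proof of Theorem 5.2.** The runs of $\hat\gamma$ consist of continuum many copies of each run of $\gamma$. Under any priors, copies of a run satisfy the same formulas, since they have the same propositions and information sets. Use the proof of Theorem 4.2 for $\gamma$, requiring in (2) realizability with copies. Every solution in $\hat\gamma$ gives a good guess. A good guess gives a solution in $\hat\gamma$, because countably many copies of each run suffice by Theorem 3.1. ∎

**Proof of Theorem 5.3.** Fix $\varphi$ and one of the two classes. Let $\Psi_d$ consist of the subformulas of $\varphi$ in which modal operators are nested at most $d$ deep. Let $L_d$ be the set of $\Psi_d$-traces that occur along runs of systems with priors in the class.

We show that each $L_d$ is effectively ω-regular. This suffices: for $d$ the depth of $\varphi$, validity means that every trace in $L_d$ contains $\varphi$ at every position. The set $L_0$ consists of all $\Psi_0$-traces.

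A *$(d,i)$-model* consists of a set of runs, relations $\sim_i^m$ as in Section 2.2, a prior in the class, and a trace $\tau(r)\in L_d$ for each run. Reading the formulas of $\Psi_d$ from $\tau$, we can evaluate each $i$-formula of $\Psi_{d+1}$ at each point. We require these values to agree with $\tau$ on the $i$-formulas of $\Psi_d$. The model *supports* a $\Psi_{d+1}$-trace $\sigma$ at $r$ if $\tau(r)$ is the restriction of $\sigma$ to $\Psi_d$ and the values along $r$ agree with $\sigma$.

*Claim.* A $\Psi_{d+1}$-trace $\sigma$ is in $L_{d+1}$ iff, for each $i$, some $(d,i)$-model supports it.

A system in which $\sigma$ occurs supplies all the required models. For the converse, we glue models together, giving each run a *level* $e$ and a $\Psi_e$-trace. Begin with one run of level $d+1$ and trace $\sigma$. For each $i$, attach a supporting $(d,i)$-model by identifying its distinguished run with ours. Its other runs are new, and have level $d$.

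Now consider a new run of level $e$, introduced by a model for agent $i$, and let $j\ne i$. If $e>0$, its trace lies in $L_e$. The direction already proved gives an $(e-1,j)$-model supporting that trace. Attach a fresh copy, whose other runs get level $e-1$. If $e=0$, give agent $j$ a model containing that run alone.

After at most $d+2$ rounds, each run belongs to exactly one attached model for each agent. Take each agent's information relations and ordering to be the disjoint unions of those in her models. This preserves well-foundedness. Read primitive propositions from the traces.

We show by induction on $\psi$ that, at a run of level $e$ with $\psi\in\Psi_e$, the truth of $\psi$ agrees with the trace. Only $i$-formulas need an argument. The information set lies within a single attached model for $i$, whose runs all have level at least $e-1$. So the immediate subformulas of $\psi$ are evaluated there as their traces say. The resulting value of $\psi$ agrees with the trace by support, if the model was attached at this run, and by the definition of a model otherwise. This proves the claim.

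It remains to show that the traces supported by $(d,i)$-models form an effectively ω-regular set. Take an automaton for $L_d$ with labeled states, and work in the tree $\mathbb N^*$. Write $\sigma$ along the branch $0,00,\ldots$. Consider the assertion that there are a diagram and sets $g(x)$ of $i$-formulas from $\Psi_{d+1}$ such that:

1. labels of vertices at $x$ agree with $g(x)$ on the $i$-formulas of $\Psi_d$;
2. for $K_i\psi\in\Psi_{d+1}$, we have $K_i\psi\in g(x)$ iff every path through $x$ has $\psi$ in its label there;
3. the local tests prescribed by $g$, as in the proof of Theorem 4.2, are realizable in the class with copies;
4. along $0,00,\ldots$, the sets $g(x)$ agree with $\sigma$, and some path over this branch is labeled by the restriction of $\sigma$ to $\Psi_d$.

By Theorem 4.1, this is an MSO assertion. If it holds, countably many copies of each path form a supporting model, where $\sim_i^m$ means having the same node at time $m$.

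Conversely, take a supporting model. Evaluation of $i$-formulas is first-order in the countable signature consisting of $W$, $\prec$, the relations $\sim_i^m$, and predicates for the entries of $\tau$. By the Löwenheim–Skolem theorem we may assume that the model is countable, keeping the distinguished run. Substructures inherit well-foundedness.

Embed its tree of information sets in $\mathbb N^*$, placing those of the distinguished run along $0,00,\ldots$. Choose an accepting walk for each $\tau(r)$, and let the diagram consist of the vertices so visited. Let $g$ record the values of the $i$-formulas, making them all true at unused nodes. Each run is now a copy of a path, and each vertex lies on the path of some run. Hence (1)–(4) hold.

Finally, translate the assertion into an automaton on the binary tree. Its input is blank off the leftmost branch, and we can compute which states accept a blank subtree. Restricting transitions accordingly gives a word automaton for the supported traces. By the claim, intersecting over all agents and with the set of $\Psi_{d+1}$-traces gives $L_{d+1}$. ∎

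### A.4 Proofs for Section 6

**Proof of Proposition 6.1.** It is undecidable whether a finite set of tiles, with horizontal and vertical constraints, can tile $\mathbb N\times\mathbb N$ [Ber66].

The context chooses a hidden tile $c$, which never changes. It also has four bits, each of which may turn on at any time and then stays on. Agent $i$ sees only her own two bits, whose switching times we call $x_i,y_i$. Once all four bits are on, the state records whether $(x_2-x_1,y_2-y_1)$ is $(0,0)$, $(1,0)$, $(0,1)$ or something else. This takes finite memory.

The formula imposes two requirements at all times.

- If both of agent $i$'s bits are on, then $\Box(B_i(c=t)\wedge\neg B_i\mathit{false})$ holds for some tile $t$.
- If all four bits are on, then the believed tiles are equal, horizontally compatible, or vertically compatible in the first three recorded cases, respectively.

In a solution, the believed tile is unique by the AND rule, and is a function $f_i(x_i,y_i)$. The second requirement makes $f_1=f_2$ a tiling.

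Conversely, given a tiling $f$, let agent $i$'s prior have as its domain the runs in which both her bits turn on and $c=f(x_i,y_i)$. Give all these runs the same rank. This is a solution, and it can be represented in each class other than PPD directly. For PPD, apply Theorem 3.1(a) to the countably many tests used in evaluating the formula. ∎

**Proof of Theorem 6.2.** By Theorem 3.1(a), a test holds in all qualitative priors satisfying $\Delta_i$ iff some finite subset of $\Delta_i$ yields it. Let $\Delta^*$ consist of the regular tests with this property, and let $\Gamma^*$ consist of the other regular tests. Both sets are countable. A test yielded by a finite subset of $\Delta^*$ also holds in all these priors. So Theorem 3.1(a) shows that $(\Delta^*,\Gamma^*)$ is realizable, and skeptical priors exist.

We now construct, by induction on $\psi$, an MSO formula over infinite words that defines $\{(r,m):(r,m)\models\psi\}$ for every choice of skeptical priors. The propositional and temporal cases are immediate.

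For $\psi\to_i\chi$, work in the tree of agent $i$'s observation sequences, where a run is coded by a branch labeled with states. By induction, the test of this conditional at a node $x$ is regular and is MSO-definable uniformly in $x$. The same holds for the tests of the defaults. So the set of nodes whose test is yielded by a finite subset of $\Delta_i$ is MSO-definable without parameters. By Rabin's theorem it is effectively a regular set of words. This gives both the required automaton and the required formula over words.

The same argument applies to $K_i\psi$, using the set of nodes at which all runs satisfy $\psi$. Finally, truth at time $0$ in all runs is an MSO sentence over infinite words, and so is decidable. ∎
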